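# A determinantal approach to the smoothed analysis of least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of least squares is governed by the small singular values of the design matrix, and these can be arbitrarily small for a worst-case design. Smoothed analysis asks what happens once each observation is perturbed by independent noise. Gaussian noise yields guarantees that do not depend on the unperturbed design, and Sankar, Spielman and Teng raised the question of other noise distributions. The best answer so far, due to Tikhomirov, covers square matrices whose rows have three-dimensional marginal densities decaying like the power $-2000$. We prove a bound of the Gaussian order for every $n\times d$ design with $n\ge d\ge2$. We only assume that the one- and two-dimensional marginal densities of the noise lie below a nonincreasing function of the radius that is integrable on the half-line. With noise level $\eta$ and $m=n-d+1$, the smallest singular value is then below $\varepsilon\eta m/\sqrt n$ with probability at most $(C\varepsilon)^m$. The noise may have dependent coordinates and infinite variance. Among power laws, the bound holds for every decay exponent $q>1$ and fails for $q=1$, and one-dimensional marginals alone do not suffice. As a consequence, the worst-case smoothed risk of least squares has the same order as the risk for a centered Gaussian design, for all $n\ge d+2$.

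## 1 Introduction

Many learning procedures end by solving a linear system built from the data. Their statistical and numerical accuracy then depends on how far the data matrix is from being rank deficient. Worst-case analysis says nothing here, since two features can be almost collinear. Average-case analysis gives sharp answers, but mostly for centered, identically distributed observations, which rules out fixed designs and many kinds of structured data.

Smoothed analysis (Spielman and Teng, 2004) lies between the two. An adversary picks the observations, and nature adds a small independent perturbation to each. In learning theory, this model has been used for tensor decompositions (Bhaskara et al., 2014), Gaussian mixtures (Ge et al., 2015) and contextual bandits (Kannan et al., 2018). In each case, a central step is a lower bound on a smallest singular value.

For Gaussian perturbations, Sankar, Spielman and Teng (2006) proved a sharp bound that holds whatever the adversary does. Their proof uses rotation invariance, and they raised the question of other distributions. The answer is not always positive: for Bernoulli noise, the adversary can do more harm by choosing a matrix of larger norm (Tao and Vu, 2010). Tikhomirov (2020) obtained the Gaussian bound for square matrices when the noise has very quickly decaying marginal densities. Two questions remained. The first is how much regularity the noise really needs. The second is what happens for rectangular matrices, in particular when the number of observations is slightly larger than the number of features. This is where the risk of least squares peaks.

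We address both questions with one theorem. It gives the Gaussian scale and the Gaussian tail exponent, uniformly over the adversary's choice and at every aspect ratio. The assumption on the noise is an integrable envelope for its marginal densities in dimensions one and two. Two counterexamples show that the theorem identifies the exact threshold among power-law envelopes, and that dimension two cannot be replaced by dimension one. The proof draws a subset of the observations from a determinantal point process (DPP), and integrates out the other observations one at a time.

Section 2 sets the notation and Section 3 reviews earlier bounds. Section 4 presents the DPP and the identity on which the proof rests. We state our results in Section 5 and discuss their assumption through examples in Section 6. The proofs are in Appendix A.

## 2 Notation

We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm of a vector or the cardinality of a set. For a matrix $B$, we denote by $B^+$ its pseudoinverse and by $\|B\|_{\mathrm{Fr}}$ its Frobenius norm. When $B$ is symmetric, $e_\ell(B)$ is the $\ell$-th elementary symmetric polynomial of its eigenvalues, with $e_0=1$.

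Unless stated otherwise, $n\ge d\ge2$ and $X\in\mathbb R^{n\times d}$ has rows
$$
x_j=a_j+\eta_j\xi_j,\qquad j\in[n].\tag{1}
$$
The *centers* $a_j\in\mathbb R^d$ and the *noise levels* $\eta_j>0$ are deterministic. The random vectors $\xi_j$ are independent, and need not have the same law. We let $\sigma_{\min}(X)$ be the smallest singular value of $X$, and we set
$$
M=X^\top X,\qquad m=n-d+1,\qquad N=\sum_{j=1}^n\eta_j^{-2}.
$$
With a common noise level $\eta$, we have $N=n/\eta^2$.

For $T\subset[n]$, let $X_T$ be the submatrix of the rows indexed by $T$. We set $M_T=X_T^\top X_T$ and $\operatorname{Vol}(T)^2=\det(X_TX_T^\top)$, with $\operatorname{Vol}(\emptyset)=1$. The orthogonal projection onto the span of these rows is $P_T$.

For $z=u+iy\in\mathbb C^d$, we denote by $s_1(z)\ge s_2(z)$ the singular values of the real $d\times2$ matrix with columns $u$ and $y$. They satisfy $s_1^2+s_2^2=|z|^2$, and they do not change when $z$ is multiplied by $e^{i\alpha}$. Moreover, $s_2(z)>0$ for almost every $z$.

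## 3 Related work

We survey bounds on $\sigma_{\min}(X)$ in the model (1), taking $\eta_j=1$ throughout this section.

### 3.1 Gaussian perturbations

**Theorem 1** (Sankar, Spielman and Teng, 2006, Theorem 3.3). *If $n=d$ and the $\xi_j$ are standard Gaussian, then for all centers and all $\varepsilon>0$,*
$$
\mathbb P\big(\sigma_{\min}(X)\le\varepsilon/\sqrt n\big)\le2.35\,\varepsilon .
$$

Bürgisser and Cucker (2010) treated rectangular Gaussian perturbations. For zero centers, the Wishart distribution shows that $\sigma_{\min}(X)$ has scale $m/\sqrt n$ and that its lower tail has exponent $m$ (Edelman, 1988; Chen and Dongarra, 2005). In that case $\mathbb E\|X^+\|_{\mathrm{Fr}}^2=d/(n-d-1)$ for $n\ge d+2$. These values are the benchmark for any other noise.

### 3.2 Centered designs

**Theorem 2** (Rudelson and Vershynin, 2009). *If the centers are zero and the entries are i.i.d. subgaussian with mean zero and variance one, then*
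$$
\mathbb P\big(\sigma_{\min}(X)\le\varepsilon m/\sqrt n\big)\le(C\varepsilon)^m+e^{-cn},
$$
*where $C,c>0$ depend only on the subgaussian moment.*

Dabagia and Fernandez (2024) relaxed the moment assumption. Fernandez, Livshyts and Mui (2025) proved the same bound for independent isotropic log-concave columns. For i.i.d. rows with dependent coordinates, Koltchinskii and Mendelson (2015), Yaskov (2016) and Mourtada (2022) use small-ball assumptions, with $n/d$ bounded away from one. None of these results allows arbitrary centers.

### 3.3 Arbitrary centers and non-Gaussian noise

For discrete noise, Tao and Vu (2010) gave bounds that deteriorate with the norm of the centers, and showed that some deterioration is unavoidable. For i.i.d. anticoncentrated entries and $n\ge(1+\delta)d$, Tikhomirov (2016) proved that $\sigma_{\min}(X)\ge c\sqrt n$ with exponentially high probability, whatever the centers. For square matrices, bounded densities of the entries easily give the scale $1/n$, which is a factor $\sqrt n$ below the Gaussian scale. The result closest to ours removes this factor.

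**Theorem 3** (Tikhomirov, 2020, Theorem 1.3). *For every $K>0$ there are $n_0$ and $C$ with the following property. Let $n=d\ge n_0$. Assume that the projection of each $\xi_j$ onto each three-dimensional subspace has density at most $K/\max(1,|y|^{2000})$. Then for all centers and all $\varepsilon>0$,*
$$
\mathbb P\big(\|X^{-1}\|_{\mathrm{Fr}}\ge\sqrt n/\varepsilon\big)\le C\varepsilon .
$$

The author does not try to optimize the exponent $2000$. The proof studies correlations between the columns of $X^{-1}$, through a combinatorial construction on the product probability space.

## 4 Determinantal point processes

### 4.1 Definitions

For $\mu>0$, the Cauchy–Binet formula gives
$$
\det(M+\mu I)=\sum_{|T|\le d}\mu^{d-|T|}\operatorname{Vol}(T)^2 .
$$
Hence the numbers
$$
q_T(\mu)=\frac{\mu^{d-|T|}\operatorname{Vol}(T)^2}{\det(M+\mu I)},\qquad|T|\le d,\tag{2}
$$
form a probability distribution on subsets of $[n]$. It is the DPP with likelihood kernel $XX^\top/\mu$ (Kulesza and Taskar, 2012). Conditioning on $|T|$ gives volume sampling (Deshpande et al., 2006). The probability that $|T|=d-k$ is
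$$
Q_k(\mu)=\frac{\mu^ke_{d-k}(M)}{\det(M+\mu I)}.\tag{3}
$$

### 4.2 Motivation for using DPPs in smoothed analysis

If $\sigma_{\min}(X)^2\le\lambda$, a sample from $q(\lambda)$ has fewer than $d$ elements with probability at least $1/2$. To average this statement over the noise, we must handle the denominator in (2). We write it as a complex Gaussian integral, as in the supersymmetric method (Efetov, 1997). Set
$$
\varphi_j(z)=\mathbb E\,e^{-|x_j^\top z|^2},\qquad
\nu_T(dz)=\pi^{-d}\lambda^{d-|T|}\operatorname{Vol}(T)^2\,e^{-z^*(M_T+\lambda I)z}\,dz .
$$
The random measure $\nu_T$ depends only on $X_T$. Its mass is at most one, because
$$
\det(M_T+\lambda I)\ge\lambda^{d-|T|}\operatorname{Vol}(T)^2.\tag{4}
$$

**Proposition 4.** *Given $X$, let $Z\in\mathbb C^d$ have density $\pi^{-d}\det(M+\lambda I)\,e^{-z^*(M+\lambda I)z}$. For every $T$ with $|T|\le d$ and every Borel set $B\subset\mathbb C^d$,*
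$$
\mathbb E\big[q_T(\lambda)\,\mathbb P(Z\in B\mid X)\big]=\mathbb E\int_B\ \prod_{j\notin T}\varphi_j(z)\,\nu_T(dz).
$$

*Proof.* The two factors $\det(M+\lambda I)$ cancel. Write $z^*Mz=z^*M_Tz+\sum_{j\notin T}|x_j^\top z|^2$, and integrate over the rows outside $T$ by independence. ∎

Each $\varphi_j(z)$ involves only a two-dimensional marginal of one row. However, a bound that is uniform in $T$ would cost a factor $\binom nm$ for the subsets of size $d-1$. For square matrices, this gives the scale $1/n$. We shall instead bound each term by square roots $\sqrt{q_T(\mu)}$ of DPP probabilities, at other values $\mu\ge\lambda$. These probabilities sum to one whatever the centers, so the Cauchy–Schwarz inequality reduces the cost to $\binom nm^{1/2}$.

## 5 Main results

### 5.1 Bounds in spectral and Frobenius norm

**Definition 5.** An *envelope* is a nonincreasing function $\psi:[0,\infty)\to[0,\infty)$. It is *integrable* if $\int_0^\infty\psi(r)\,dr<\infty$. A random vector $\xi$ is *dominated by* $\psi$ if, for every subspace $F$ of dimension one or two, the orthogonal projection of $\xi$ onto $F$ has a density on $F$ bounded by $y\mapsto\psi(|y|)$.

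**Theorem 6.** *Let $\psi$ be an integrable envelope. There is a constant $C$, depending only on $\psi$, with the following property. In the model (1), assume that every $\xi_j$ is dominated by $\psi$. Then for all $n\ge d\ge2$, all centers, all noise levels and all $\varepsilon>0$,*
$$
\mathbb P\Big(\sigma_{\min}(X)\le\frac{\varepsilon m}{\sqrt N}\Big)\le(C\varepsilon)^m\tag{5}
$$
*and*
$$
\mathbb P\Big(\|X^+\|_{\mathrm{Fr}}^2\ge\frac N{m\varepsilon^2}\Big)\le(C\varepsilon)^m.\tag{6}
$$

For unit noise levels, (5) has the scale and the exponent of a centered Gaussian matrix, so neither can be improved. Unlike Theorem 2, it allows arbitrary centers and has no additive term. For $m=1$, the bound (6) recovers Theorem 3, with $2000$ replaced by any exponent larger than $3$; see Proposition 8.

The noise levels enter only through the harmonic mean of the $\eta_j^2$. For instance, a bounded number of observations may receive noise of level $\eta/\sqrt n$ instead of $\eta$ without changing the order of the bounds.

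### 5.2 Bounds for the risk of least squares

Assume that we observe $Y=Xw^*+\zeta$, where $\zeta$ is independent of $X$, centered, and has covariance $vI$. The least squares estimator $\hat w=X^+Y$ satisfies $\mathbb E|\hat w-w^*|^2=v\,\mathbb E\|X^+\|_{\mathrm{Fr}}^2$.

**Corollary 7.** *Under the assumptions of Theorem 6, if $n\ge d+2$, then*
$$
\mathbb E|\hat w-w^*|^2\le2C^2\,\frac Nn\,\frac{v\,d}{n-d-1}.\tag{7}
$$

The same bound holds for the excess prediction risk under any test distribution whose second moment matrix is at most $I$.

The order of (7) is exact. Suppose that the $\xi_j$ are also i.i.d. with $\mathbb E\,\xi_j\xi_j^\top=I$, and that $\eta_j=\eta$. For zero centers, Mourtada (2022) proved that $\mathbb E\|X^+\|_{\mathrm{Fr}}^2\ge d/(\eta^2(n-d+1))$. Therefore, for all $n\ge d+2$,
$$
\frac13\cdot\frac{v\,d}{\eta^2(n-d-1)}\ \le\ \sup_{a_1,\dots,a_n}\mathbb E|\hat w-w^*|^2\ \le\ 2C^2\,\frac{v\,d}{\eta^2(n-d-1)} .
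$$
Up to constants, no adversary can make the risk peak at $n\approx d$ higher or wider than it is for a centered Gaussian design.

When the noise has independent entries as in Proposition 8(iii) below, and a common level $\eta$, Theorem 6 also applies to $X^\top$. For $d\ge n+2$ and $n\ge2$, the variance term of the minimum norm interpolator then satisfies
$$
\mathbb E|X^+\zeta|^2\le2C^2\,\frac{v\,n}{\eta^2(d-n-1)}.
$$

## 6 Examples and counterexamples

### 6.1 Admissible perturbations

**Proposition 8.** *In each of the following cases, $\xi$ is dominated by an integrable envelope that does not depend on $d$.*

*(i) The vector $\xi$ is centered and log-concave, with identity covariance.*

*(ii) We have $d\ge3$, and all three-dimensional marginals of $\xi$ have density at most $K(1+|y|)^{-q}$, for fixed $K$ and $q>3$.*

*(iii) The coordinates of $\xi$ are independent and centered, have variance at most one, and have densities at most $\psi_0(|\cdot|)$, for a fixed integrable envelope $\psi_0$.*

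Since Theorem 6 is uniform in the centers, part of the noise can be moved into the centers by conditioning. For instance, take i.i.d. entries with a density $f$ such that $\sup_{[\ell,\ell+1)}f\le L\int_\ell^{\ell+1}f$ for all $\ell\in\mathbb Z$. Given their integer parts, the entries are independent, and each has density at most $L$ on an interval of length one. After subtracting the conditional means, case (iii) applies with $\psi_0=L\mathbb 1_{[0,1]}$. Thus (5)–(7) hold for Cauchy entries, and for Student entries with any number of degrees of freedom.

### 6.2 Sharpness of the assumption

**Proposition 9.** *Let $n=d\ge2$, $a_j=0$ and $\eta_j=1$. Under each of the following constraints, there is a noise distribution such that $\mathbb P(\sigma_{\min}(X)\le2/n)\ge1/3$.*

*(a) The entries are independent, and the rows are dominated by $\psi(r)=10/(1+r)$.*

*(b) The rows are i.i.d., and their one-dimensional marginal densities are at most twice the standard Gaussian density.*

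If (5) held, this probability would be at most $2C/\sqrt n$. By (a), the conclusion of Theorem 6 holds for all envelopes $K(1+r)^{-q}$, $K>0$, if and only if $q>1$. By (b), the condition on two-dimensional marginals cannot be dropped, even with Gaussian decay in dimension one.

## 7 Conclusion

An integrable envelope for the one- and two-dimensional marginals is enough for a perturbation to regularize every design as well as Gaussian noise does, up to a constant. This holds for the whole lower tail and at every aspect ratio. It determines the order of the smoothed risk of least squares for all $n\ge d+2$.

We have made no attempt to optimize the constant $C$. Our proof also needs the centers to be chosen independently of the noise, so it does not cover an adversary who sees past perturbations. Finally, the variance of the noise in Proposition 9(a) grows with $n$. We do not know whether bounded marginal densities and bounded variance, with no envelope, suffice for (5).

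## References

- H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.
- A. Belhadji, R. Bardenet and P. Chainais. A determinantal point process for column subset selection. *J. Mach. Learn. Res.*, 2020.
- A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.
- P. Bürgisser and F. Cucker. Smoothed analysis of Moore–Penrose inversion. *SIAM J. Matrix Anal. Appl.*, 2010.
- Z. Chen and J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 2005.
- M. Dabagia and M. Fernandez. The smallest singular value of inhomogenous random rectangular matrices. arXiv:2408.14389, 2024.
- A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *SODA*, 2006.
- A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
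- K. Efetov. *Supersymmetry in Disorder and Chaos*. Cambridge University Press, 1997.
- M. Fernandez, G. Livshyts and S. Mui. On the smallest singular value of log-concave random matrices. arXiv:2508.17745, 2025.
- R. Ge, Q. Huang and S. Kakade. Learning mixtures of Gaussians in high dimensions. *STOC*, 2015.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
- A. Kim and R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.
- V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.
- A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.
- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.
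- M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.
- M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015.
- A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
- T. Tao and V. Vu. Smooth analysis of the condition number and the least singular value. *Math. Comp.*, 2010.
- K. Tikhomirov. The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J. Math.*, 2016.
- K. Tikhomirov. Invertibility via distance for noncentered random matrices with continuous distributions. *Random Structures Algorithms*, 2020. arXiv:1707.09656.
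- P. Yaskov. Controlling the least eigenvalue of a random Gram matrix. *Linear Algebra Appl.*, 2016.

## A Proofs

### A.1 Technical lemmas

We work under the assumptions of Theorem 6. No row puts mass on a hyperplane, so almost surely any $d$ or fewer rows are linearly independent. Fix $r_0$ such that $\int_{r_0}^\infty\psi\le1/4$, and set
$$
h(t)=\psi\big((|t|-r_0)_+\big),\qquad H=\int_{\mathbb R}h<\infty,\qquad C_1=8\sqrt\pi\,H .
$$
Let $U_1,\dots,U_n$ be i.i.d. with density $h/H$, independent of $X$.

The first lemma bounds the contribution of one row. Its second bound retains the information about the center of that row.

**Lemma 10.** *Let $z=u+iy$ with $s_2=s_2(z)>0$, and write $s_1=s_1(z)$. Then*
$$
\varphi_j(z)\le\frac{\pi\psi(0)}{\eta_j^2s_1s_2}.\tag{8}
$$
*If moreover $|y|\le2s_2$ and $S/2<|y|\le S$, then*
$$
\varphi_j(z)\le\frac{C_1}{\eta_js_1}\,\mathbb E\exp\big(-(x_j^\top y+\eta_jSU_j)^2\big).\tag{9}
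$$

*Proof.* We drop the index $j$. Let $\theta=y/|y|$, and write $u=\alpha\theta+\alpha'\theta'$ with $\theta'$ a unit vector orthogonal to $\theta$. Computing the area spanned by $u$ and $y$ in two ways gives $|\alpha'||y|=s_1s_2$.

The density of $(x^\top\theta,x^\top\theta')$ at $(t,t')$ is at most $\eta^{-2}\psi(|t-a^\top\theta|/\eta)$, because $\psi$ is nonincreasing. In these coordinates, $|x^\top z|^2=|y|^2t^2+(\alpha t+\alpha't')^2$. Integrating over $t'$ yields
$$
\varphi(z)\le\frac{\sqrt\pi\,|y|}{\eta^2s_1s_2}\int\psi\Big(\frac{|t-a^\top\theta|}{\eta}\Big)e^{-|y|^2t^2}\,dt.\tag{10}
$$
Bounding $\psi$ by $\psi(0)$ proves (8).

The bound on one-dimensional marginals gives $\mathbb P(|\xi^\top\theta|\le r_0)\ge1/2$. Since $\psi(|r|)\le h(r-r')$ whenever $|r'|\le r_0$, we get $\psi(|r|)\le2\,\mathbb E\,h(r-\xi^\top\theta)$ for all real $r$. Insert this in (10), use $|y|\le2s_2$, and substitute $t=x^\top\theta+\eta r$. This gives
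$$
\varphi(z)\le\frac{4\sqrt\pi}{\eta s_1}\,\mathbb E\int h(r)\exp\big(-(x^\top y+\eta|y|r)^2\big)\,dr .
$$
Finally, substitute $r=Sr'/|y|$. Since $1\le S/|y|<2$, we have $h(r)\le h(r')$ and the Jacobian is at most $2$. This proves (9). ∎

The condition $|y|\le2s_2$ can be enforced by rotating the phase of $z$. This costs a single factor, however many rows are involved.

**Lemma 11.** *Let $f\ge0$ be a Borel function on $\mathbb C^d$ such that $f(e^{i\alpha}z)=f(z)$ for all $\alpha$ and $z$. Then*
$$
\int f\,d\nu_T\le\int f(z)\,\frac{\pi s_1(z)}{s_2(z)}\,\mathbb 1_{\{|\operatorname{Im}z|\le2s_2(z)\}}\,\nu_T(dz).
$$

*Proof.* Fix $z$ with $s_2>0$. By the singular value decomposition, there are $\alpha_0$ and orthonormal $\theta_1,\theta_2\in\mathbb R^d$ such that $e^{i\alpha_0}z=s_1\theta_1+is_2\theta_2$. For $|\beta|\le s_2/s_1$,
$$
|\operatorname{Im}(e^{i(\alpha_0+\beta)}z)|^2=s_1^2\sin^2\beta+s_2^2\cos^2\beta\le2s_2^2 .
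$$
So the indicator equals one on at least a fraction $s_2/(\pi s_1)$ of the circle $\{e^{i\alpha}z\}$. Since $\nu_T$ is invariant under multiplication by $e^{i\alpha}$, averaging over $\alpha$ gives the claim. ∎

**Lemma 12.** *Fix $X$, a set $T\subset[n]$, a number $\mu>0$ and real numbers $(b_j)_{j\notin T}$. For $y\in\mathbb R^d$, let*
$$
G(y)=y^\top(M_T+\mu I)y+\sum_{j\notin T}(x_j^\top y+b_j)^2 .
$$
*With $D=\pi^{d/2}\det(M+\mu I)^{-1/2}$, we have*
$$
\int e^{-G(y)}dy\le D,\qquad\int|P_Ty|^2e^{-G(y)}dy\le D\operatorname{Tr}(M_T^+).
$$

*Proof.* Let $y_0$ minimize $G$, and let $\kappa=G(y_0)\ge0$. Then $G(y)=\kappa+(y-y_0)^\top(M+\mu I)(y-y_0)$. The first integral thus equals $De^{-\kappa}$, and the second equals
$$
De^{-\kappa}\Big(|P_Ty_0|^2+\tfrac12\operatorname{Tr}\big(P_T(M+\mu I)^{-1}\big)\Big).
$$
Since $M\succeq M_T$, the trace is at most $\operatorname{Tr}(M_T^+)$. Also, $|P_Ty_0|^2\le\operatorname{Tr}(M_T^+)\,y_0^\top M_Ty_0\le\kappa\operatorname{Tr}(M_T^+)$. We conclude with $e^{-\kappa}(\kappa+1/2)\le1$. ∎

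The last lemma uses a double counting of volumes that appears in the analysis of subset selection by Avron and Boutsidis (2013) and by Belhadji, Bardenet and Chainais (2020).

**Lemma 13.** *Let $\mu_0=e_{d-1}(M)/e_{d-2}(M)$. Almost surely, for all $\mu>0$,*
$$
\sum_{|T|=d-1}q_T(\mu)\le\frac{\mu_0}\mu,\qquad
\sum_{|T|=d-1}\mu\operatorname{Tr}(M_T^+)\,q_T(\mu)\le(m+1)\frac\mu{\mu_0}.
$$

*Proof.* By (3), $Q_2(\mu)/Q_1(\mu)=\mu/\mu_0$. Both probabilities are at most one, so $Q_1(\mu)\le\mu_0/\mu$ and $Q_2(\mu)\le\mu/\mu_0$. The first sum is $Q_1(\mu)$.

For $|T|=d-1$, the Cauchy–Binet formula gives
$$
\operatorname{Vol}(T)^2\operatorname{Tr}(M_T^+)=e_{d-2}(M_T)=\sum_{T'\subset T,\ |T'|=d-2}\operatorname{Vol}(T')^2 .
$$
Each $T'$ of size $d-2$ is contained in $n-d+2=m+1$ such sets $T$. The second sum is therefore $(m+1)Q_2(\mu)$. ∎

### A.2 Proof of Theorem 6

We take $C\ge1$, so we may assume $\varepsilon\le1$. Set
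$$
\lambda=\frac{\varepsilon^2m^2}N,\qquad R^2=\frac m{8\lambda},\qquad
\mathcal E=\{\sigma_{\min}(X)^2\le\lambda\}\cup\{\operatorname{Tr}(M^{-1})\ge m/\lambda\}.
$$
The event $\mathcal E$ is the union of the events in (5) and (6). We bound its probability.

#### A.2.1 Reduction to a sum over subsets

Let $Z$ be as in Proposition 4. Given $X$, the variable $|Z|^2$ has the law of $\sum_iE_i/(\sigma_i^2+\lambda)$, where the $\sigma_i$ are the singular values of $X$ and the $E_i$ are independent standard exponential variables. We claim that, on $\mathcal E$,
$$
\mathbb P\big(|Z|^2\ge m/(4\lambda)\ \big|\ X\big)\ge8^{-m}.
$$
If $\sigma_{\min}(X)^2\le\lambda$, a single term of the sum gives the lower bound $e^{-m/2}$. Otherwise, $\mathbb E[|Z|^2\mid X]\ge\frac12\operatorname{Tr}(M^{-1})\ge m/(2\lambda)$. The conditional variance is at most the squared conditional mean, so the Paley–Zygmund inequality gives the lower bound $1/8$. This proves the claim.

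Since $s_1^2\ge|z|^2/2$, it follows that $\mathbb P(s_1(Z)\ge R\mid X)\ge8^{-m}$ on $\mathcal E$. On $\mathcal E$ we also have $\lambda\operatorname{Tr}(M^{-1})\ge1$, so that
$$
\sum_{|T|<d}q_T(\lambda)=1-\det(I+\lambda M^{-1})^{-1}\ge\tfrac12 .
$$
Proposition 4 now yields
$$
\mathbb P(\mathcal E)\le2\cdot8^m\sum_{|T|<d}I_T,\qquad
I_T=\mathbb E\int_{\{s_1\ge R\}}\ \prod_{j\notin T}\varphi_j\ d\nu_T.\tag{11}
$$

Fix $k\in[d]$. In Sections A.2.2 to A.2.4, $T$ ranges over the subsets of size $d-k$. Each of them omits $p=m+k-1\ge m$ rows. Let $\omega_T=\prod_{j\notin T}\eta_j^{-1}$. We shall use
$$
\sum_T\omega_T^2\le\frac{N^p}{p!}\le\Big(\frac{eN}p\Big)^p,\qquad
\frac1R\sqrt{\frac Np}=\varepsilon\sqrt{\frac{8m}p}\le\sqrt8\,\varepsilon.\tag{12}
$$
Put $s_*=\sqrt{N/p}$. We split $I_T=I_T^>+I_T^\le$, according to whether $s_2(z)>s_*$ or $s_2(z)\le s_*$.

#### A.2.2 Large values of $s_2$

Recall that $\nu_T$ has mass at most one. By (8) and (12),
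$$
\sum_TI_T^>\le\Big(\frac{eN}p\cdot\frac{\pi\psi(0)}{Rs_*}\Big)^p\le\big(25\,\psi(0)\,\varepsilon\big)^p.\tag{13}
$$

#### A.2.3 Small values of $s_2$: a single scale

Apply Lemma 11 to $f=\mathbb 1_{\{s_1\ge R,\ s_2\le s_*\}}\prod_{j\notin T}\varphi_j$. For $z=u+iy$ with $0<|y|\le2s_2$, let $S\in2^{\mathbb Z}$ be such that $S/2<|y|\le S$. Then $S<4s_2$. Hence $\pi s_1/s_2\le4\pi s_1/S$, and only the scales $S\le4s_*$ occur.

We apply (9) to each of the $p$ rows outside $T$, and use $s_1^{1-p}\le R^{1-p}$. The pairs $(x_j,U_j)$, $j\notin T$, are independent of each other and of $\nu_T$, so the expectations merge into one:
$$
I_T^\le\le4\pi\Big(\frac{C_1}R\Big)^p\omega_T\ \mathbb E\sum_{S\le4s_*}\frac RS\,J_T(S),\tag{14}
$$
where
$$
J_T(S)=\int\mathbb 1_{\{|y|\le S\le4s_2(z)\}}\exp\Big(-\sum_{j\notin T}(x_j^\top y+\eta_jSU_j)^2\Big)\nu_T(dz).
$$

We now bound $J_T(S)$ for fixed $X$ and $U_1,\dots,U_n$. To the scale $S$ we attach
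$$
\mu=\mu_S=\frac{16p}{S^2}\ \ge\ \frac{p^2}N\ \ge\ \lambda .
$$
We have $\mathbb 1_{\{|y|\le S\}}e^{-\lambda|y|^2}\le e^{16p}e^{-\mu|y|^2}$. After dropping the condition $S\le4s_2(z)$, the integral factorizes. The integral over $u$ equals $\pi^{d/2}\det(M_T+\lambda I)^{-1/2}$, and Lemma 12 bounds the integral over $y$. Using (4), we obtain
$$
J_T(S)\le\frac{e^{16p}\lambda^k\operatorname{Vol}(T)^2}{\sqrt{\det(M_T+\lambda I)\det(M+\mu I)}}
\le e^{16p}\Big(\frac\lambda\mu\Big)^{k/2}\sqrt{q_T(\mu)} .
$$
Since $(R/S)\sqrt{\lambda/\mu}=\sqrt{m/(128p)}\le1$, this gives
$$
\frac RS\,J_T(S)\le e^{16p}\Big(\frac\lambda\mu\Big)^{(k-1)/2}\sqrt{q_T(\mu)}.\tag{15}
$$

When $k=1$, we need a second bound. In this case $I-P_T$ has rank one. Since $s_2(z)$ is the Frobenius distance from the matrix with columns $u,y$ to the matrices of rank at most one, we have $s_2(z)^2\le|P_Tu|^2+|P_Ty|^2$. Instead of dropping the condition $S\le4s_2(z)$, we may therefore use
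$$
\mathbb 1_{\{S\le4s_2(z)\}}\le\mu\big(|P_Tu|^2+|P_Ty|^2\big).
$$
The factor $|P_Tu|^2$ multiplies the integral over $u$ by $\frac12\operatorname{Tr}(P_T(M_T+\lambda I)^{-1})\le\operatorname{Tr}(M_T^+)$. By Lemma 12, the factor $|P_Ty|^2$ multiplies our bound on the integral over $y$ by at most $\operatorname{Tr}(M_T^+)$. So (15) also holds with an extra factor $2\mu\operatorname{Tr}(M_T^+)$. Taking the geometric mean of these two bounds, we get for $k=1$
$$
\frac RS\,J_T(S)\le e^{16p}\sqrt{2\mu\operatorname{Tr}(M_T^+)\,q_T(\mu)}.\tag{16}
$$

#### A.2.4 Summing over subsets and scales

Let $W=(\sum_T\omega_T^2)^{1/2}$. The values $\sqrt{\mu_S}$ form a geometric sequence with ratio $2$, and they are all at least $\sqrt\lambda$.

Suppose that $k\ge2$. The Cauchy–Schwarz inequality and $\sum_Tq_T(\mu)\le1$ give $\sum_T\omega_T\sqrt{q_T(\mu)}\le W$. Hence, by (15),
$$
\sum_S\sum_T\omega_T\frac RSJ_T(S)\le e^{16p}\,W\sum_S\sqrt{\lambda/\mu_S}\le2e^{16p}\,W .
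$$

Suppose now that $k=1$, so that $p=m$. At each scale, apply the Cauchy–Schwarz inequality to either (15) or (16), and then Lemma 13. This gives
$$
\sum_S\sum_T\omega_T\frac RSJ_T(S)\le e^{16p}\,W\sqrt{2(m+1)}\ \sum_S\min\Big(\sqrt{\frac{\mu_0}{\mu_S}},\sqrt{\frac{\mu_S}{\mu_0}}\Big).
$$
Whatever the value of $\mu_0$, the last sum is bounded by two geometric series, and is at most $4$. Moreover, $4\sqrt{2(m+1)}\le8^m$.

In both cases, the double sum is almost surely at most $(8e^{16})^pW$. By (12), $W/R^p\le(\sqrt{8e}\,\varepsilon)^p\le(5\varepsilon)^p$. So (14) yields
$$
\sum_TI_T^\le\le4\pi\big(40e^{16}C_1\varepsilon\big)^p.\tag{17}
$$

#### A.2.5 End of the proof

By (13) and (17), the subsets of size $d-k$ contribute at most $(C_2\varepsilon)^{m+k-1}$ to the sum in (11), where $C_2=25\psi(0)+160\pi e^{16}C_1$. If $C_2\varepsilon\le1/2$, summing over $k\ge1$ gives
$$
\mathbb P(\mathcal E)\le4\cdot8^m(C_2\varepsilon)^m\le(32C_2\varepsilon)^m .
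$$
If $C_2\varepsilon>1/2$, the last bound exceeds one. The theorem follows with $C=\max(1,32C_2)$. ∎

### A.3 Proof of Corollary 7

Here $m\ge3$. If a nonnegative variable $V$ satisfies $\mathbb P(V\ge t)\le(C^2/t)^{m/2}$ for all $t>0$, integrating the tail gives $\mathbb EV\le C^2m/(m-2)$. By (6) and (5), this applies to $V=m\|X^+\|_{\mathrm{Fr}}^2/N$ and to $V=m^2/(N\sigma_{\min}(X)^2)$. Since $\|X^+\|_{\mathrm{Fr}}^2\le d/\sigma_{\min}(X)^2$, we obtain
$$
\mathbb E\|X^+\|_{\mathrm{Fr}}^2\le\frac{C^2N}{m-2}\min\Big(1,\frac dm\Big).
$$
Finally, $m-2=n-d-1$, and $n\le2\max(m,d)$ implies $\min(1,d/m)\le2d/n$. ∎

### A.4 Proof of Proposition 8

(i) The marginals of $\xi$ are again centered and log-concave, with identity covariance. In dimensions one and two, all such densities are bounded by $e^{B-A|y|}$, for absolute constants $A,B>0$ (Kim and Samworth, 2016).

(ii) Integrating out one or two coordinates gives the envelope $K'(1+r)^{2-q}$, where $K'$ depends only on $K$ and $q$.

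(iii) We use the following theorem of Rudelson and Vershynin (2015). If a random vector has independent coordinates with densities at most $L$, then its orthogonal projection onto any subspace of dimension $\ell$ has density at most $(C_0L)^\ell$, where $C_0$ is an absolute constant. Take $L=\psi_0(0)$ and $B=\max(1,C_0L)^2$.

Let $F$ have dimension one or two, and let $f_i$ be the projection onto $F$ of the $i$-th canonical basis vector. Then $\sum_if_if_i^\top$ is the identity of $F$, and $\sum_i|f_i|^2\le2$. Writing $\xi^{(i)}$ for the coordinates of $\xi$, the projection of $\xi$ is $V=\sum_i\xi^{(i)}f_i$. Its density is at most $B$.

We partition $[d]$ into blocks, and call $\sum_{i\in b}|f_i|^2$ the weight of a block $b$. Each index with $|f_i|^2>1/4$ forms a *heavy* singleton. The other indices are grouped greedily into *light* blocks of weight at most $1/2$, all but at most one of which have weight above $1/4$. There are at most $8$ blocks.

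Let $V_b=\sum_{i\in b}\xi^{(i)}f_i$. If $|V|\ge r$, then $|V_b|\ge r/8$ for some $b$. Outside the ball of radius $r$, the density of $V$ is thus at most the sum over $b$ of the densities of the measures $\mathbb P(V\in\cdot\,,\,|V_b|\ge r/8)$.

If $b$ is light, then $\mathbb P(|V_b|\ge r/8)\le64/r^2$ by Chebyshev's inequality. The vector $V-V_b$ is independent of $V_b$, and $\Gamma=\sum_{i\notin b}f_if_i^\top\succeq I/2$ on $F$. Up to an isometry, $\Gamma^{-1/2}(V-V_b)$ is an orthogonal projection of $(\xi^{(i)})_{i\notin b}$, so $V-V_b$ has density at most $2B$. This block contributes at most $128B/r^2$.

If $b=\{i\}$ is heavy, then $|V_b|\ge r/8$ implies $|\xi^{(i)}|\ge r/8$. Let $\tau=\max(64/r^2,\psi_0(r/8)/L)$. The law of $\xi^{(i)}$ restricted to $\{|t|\ge r/8\}$ has mass at most $\tau$ and density at most $\tau L$. It is therefore bounded by $\tau$ times a probability measure with density at most $L$. This block contributes at most $\tau B$.

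Hence $\xi$ is dominated by the integrable envelope
$$
\psi(r)=B\min\big(1,\ 1024/r^2+8\psi_0(r/8)/L\big).\qquad∎
$$

### A.5 Proof of Proposition 9

Let $\gamma$ be the standard Gaussian density on $\mathbb R$. It satisfies $\gamma(t)\le1/(1+|t|)$.

(a) Let $L\ge1$. Take independent entries, standard Gaussian off the diagonal. Each diagonal entry $D_i$ is uniform on $[-1/n,1/n]$ with probability $1/n$, and uniform on $[L,2L]$ otherwise. Its density at $t$ is at most $\min(1,3/|t|)$.

A one-dimensional marginal of the $i$-th row has the form $\alpha D_i+\beta g$, where $\alpha^2+\beta^2=1$ and $g$ is an independent standard Gaussian variable. One of $|\alpha|,|\beta|$ is at least $1/\sqrt2$, so the density of this marginal is at most $\sqrt2$. When nonzero, the two summands have densities at most $3/|t|$ and $1/|t|$. If their sum is $t$, one of them has absolute value at least $|t|/2$, so the density of the sum is at most $8/|t|$. Together, these bounds give $10/(1+|t|)$.

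Any plane has an orthonormal basis whose second vector has a vanishing $i$-th coordinate. In this basis, the marginal density of the $i$-th row is the product of $\gamma$ and a density of the previous type. It is thus at most $10/(1+|y|)$, for every $L$.

With probability $(1-1/n)^{n-1}\ge1/e$, exactly one diagonal entry $D_i$ lies in $[-1/n,1/n]$. On this event, let $X'$ be $X$ without its $i$-th row and column. Let $b$ and $c$ be that row and that column without $D_i$. Applying $X$ to the vector with $i$-th coordinate $1$ and other coordinates $-X'^{-1}c$, which has norm at least one, gives
$$
\sigma_{\min}(X)\le|D_i|+|b^\top X'^{-1}c| .
$$
The diagonal entries of $X'$ are at least $L$, and the off-diagonal entries of $X$ do not depend on $L$. So the last term tends to zero in probability as $L\to\infty$. Since $1/e>1/3$, the claim holds for $L$ large enough.

(b) Let $\xi_j=\rho_jg_j$, where $g_j$ is standard Gaussian in $\mathbb R^n$. Independently, $\rho_j$ equals $1/n$ with probability $1/n$, and equals $1$ otherwise. Every one-dimensional marginal density is at most $\gamma(nt)+\gamma(t)\le2\gamma(t)$.

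With probability at least $1-1/e$, some $\rho_j$ equals $1/n$. Given $\rho_1,\dots,\rho_n$, the distance from the first such row to the span of the others has the law of $|g|/n$, with $g$ standard Gaussian. This distance is at least $\sigma_{\min}(X)$. Therefore
$$
\mathbb P(\sigma_{\min}(X)\le2/n)\ge(1-1/e)\,\mathbb P(|g|\le2)>1/3.\qquad∎
$$
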